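\documentclass[a4paper,12pt]{amsart}
\usepackage{amssymb,mathrsfs}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\def\Z{\mathbb{Z}}
\def\F{\mathbb{F}}
\def\PP{\mathbb{P}}
\def\EE{\mathbb{E}}
\def\GL{\mathrm{GL}}
\def\A{\mathcal{A}}
\def\B{\mathcal{B}}
\def\M{\mathcal{M}}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title[Joint truncations of powers of a Haar random matrix]{Joint truncations of powers of a Haar random matrix in $\mathrm{GL}_N(\mathbb{Z}_m)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fix $m\ge2$ and a set $E$ of $r\ge1$ nonzero integers, and let $X$ be a Haar random matrix in $\GL_N(\Z_m)$. The $S\times S$ truncations of the powers $X^n$, $n\in E$, are shown to be asymptotically independent and uniform, in total variation, up to a sharp threshold for $S/N$. The threshold is $2/(r+1)$, unless $r$ is even and $E\cup\{0\}$ is an arithmetic progression, in which case it is $2/(r+2)$. The result extends to compact Hausdorff commutative local rings.
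\end{abstract}

\maketitle

\section{Introduction}

Truncations of Haar unitary and orthogonal matrices have been much studied, see \cite{ZS,Jiang}. For a Haar random matrix $X$ in $\GL_N(\Z_m)$, Qiu \cite{Qiu} proved that a corner of fixed size $S$ becomes uniform as $N\to\infty$. Van Peski \cite{VP} found the exact law of the singular numbers of a corner over the $p$-adic integers. Gorodetsky \cite[Theorem 1.8]{Gor} showed that over $\F_q$ the distance to uniformity has order $q^{S-N-1}$. Concerning powers of $X$, there are results on their traces \cite{GR,Pirani}, and on the pair $(X,X^{-1})$ for fixed $N$ and large prime modulus \cite{PG}.

Here we ask how large $S$ can be if the corners of \emph{several powers of the same matrix} are to look like independent uniform matrices. Theorem \ref{main} gives the threshold for every fixed set of exponents. It is $N/2$ for $(X,X^2)$ and for $(X,X^{-1})$, but $2N/3$ for $(X,X^3)$, and it is still $N/2$ for $(X,X^2,X^3)$. There are two obstructions. One is a count of parameters. The other is the rank of a block Hankel matrix, which is classical in realization theory \cite{HK} and also produces defective secant varieties \cite[Example 3.7]{AB}. We prove that these two alone determine the threshold. The main step is a bound for the number of matrices of given rank whose entries are polynomials with prescribed exponents (Lemma \ref{count}).

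\section{Notation}

We write $\Z_m=\Z/m\Z$, and $A[S]$ for the upper-left $S\times S$ corner of a matrix $A$. Thus $X^n[S]$ is the corner of $X^n$. If $F$ is a random tuple of matrices over a finite or compact ring, $\delta(F)$ is the total variation distance from its law to the uniform (additive Haar) distribution.

Throughout, $k=\F_q$ and $K=k(t)$. Ranks of polynomial matrices are taken over $K$. Implied constants depend only on $q$ and on the set of exponents.

We use repeatedly that $|\GL_n(k)|>q^{n^2}/4$, together with the following variant. Let $z_1,z_2,\dots$ be independent and uniform in a finite $k$-subspace $Z$ of a vector space over a field $\Omega\supset k$, and let $\rho=\dim_\Omega\Omega Z$. An $\Omega$-subspace of codimension $c$ in $\Omega Z$ meets $Z$ in $k$-codimension at least $c$. Hence, for $0\le i\le\rho$,
\begin{equation}\label{span}
\PP(z_1,\dots,z_{\rho-i}\text{ are $\Omega$-independent})\ge\prod_{c>i}(1-q^{-c})\ge\max\{\tfrac14,1-q^{-i}\}.
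\end{equation}

\section{Main result}

Fix a set $E$ of $r\ge1$ nonzero integers and put
$$
\sigma=\begin{cases}
2/(r+2)&\text{if $E\cup\{0\}$ is an arithmetic progression and $r$ is even},\\
2/(r+1)&\text{otherwise}.
\end{cases}
$$

\begin{thm}\label{main}
Let $m\ge2$, let $X$ be a Haar random matrix in $\GL_N(\Z_m)$, and put $\delta_{N,S}=\delta\big((X^n[S])_{n\in E}\big)$ for $1\le S\le N$. There is a constant $C$, depending only on $m$ and $E$, such that:
\begin{enumerate}
\item[(i)] if $S\le\sigma N-CN^{3/4}$, then $\delta_{N,S}\le C\,2^{-\sqrt N}$;
\item[(ii)] if $S\ge\sigma N$, then $\delta_{N,S}\ge1-8\cdot2^{-(S-\sigma N)}$.
\end{enumerate}
\end{thm}

We do not claim that the width $N^{3/4}$ is optimal.

For a finite set $D\subset\Z$ and an invertible $N\times N$ matrix $X$, define
$$
\Phi_S=\Phi_S(U,V)=(VX^nU)_{n\in D},
$$
where $U$ is an $N\times S$ matrix and $V$ is an $S\times N$ matrix. Part (i) will follow from the next statement, in which $X$ is not random.

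\begin{prop}\label{bilinear}
Suppose that $d=|D|\ge2$ and that $D$ is not an arithmetic progression with an odd number of terms. Let $R$ be a finite commutative local ring with residue field $k$. Suppose that the reduction of $X\in\GL_N(R)$ to $k$ has at most $\sqrt N$ nonconstant invariant factors. If $U,V$ are independent and uniform over $R$, then
$$
\delta(\Phi_s)\le Cq^{-\sqrt N}\quad\text{for all }s\le 2N/d-CN^{3/4},
$$
where $C$ depends only on $q$ and $D$.
\end{prop}

Since $XU$ has the same law as $U$, we may translate $D$. While proving the proposition we therefore assume that $\min D=0$, and also that $N$ is large. Put
$$
W=\max D,\qquad L=\operatorname{span}_k\{t^n:n\in D\},\qquad P=\{f\in k[t]:\deg f\le W\}.
$$
If $D$ is a progression $\{0,\tau,\dots,(2h-1)\tau\}$, let $L_0$ be the span of $1,t^\tau,\dots,t^{(h-1)\tau}$. Otherwise let $L_0=k$. In both cases $\dim L_0\le d/2$.

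\medskip
{\flushleft\it Simple case: the ring is the field $k$.}
We begin with two inequalities for polynomial matrices. In rank one they are instances of the linear Kneser and Vosper theorems, see \cite{HLX,BSZ}. The proof of the second borrows Castelnuovo's use of a general hyperplane section of a curve.

\begin{lem}\label{kneser}
Let $H$ be a $b\times a$ matrix over $k[t]$ of rank $\rho\ge1$ whose rows are $k$-independent and whose columns are $k$-independent.
\begin{enumerate}
\item[(a)] If the entries lie in a finite-dimensional $k$-space $J$, then $a+b\le(\dim J+1)\rho$.
\item[(b)] If the entries lie in $L$, and no nontrivial $k$-linear combination of rows or of columns has all its entries in $L_0$, then $a+b\le d\rho$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Extend scalars to $\bar k$ and choose $x\in\bar k$ with $\rank H(x)=\rho$. Write $H=BA$, where $A$ consists of $\rho$ rows of $H$ that are independent at $x$. Then $B$ is regular at $x$, and $A(x),B(x)$ have rank $\rho$.

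To a nonzero vector $\alpha$ in the $\bar k$-span of the columns of $A$ attach the pair $(n,i)$, where $n$ is the least order at $x$ of a coordinate of $\alpha$ and $i$ is the first coordinate of that order. Do the same for vectors $\beta$ in the span of the rows of $B$, using the last such coordinate. Let $I_i$ and $I_i'$ be the respective sets of $n$ for which $(n,i)$ occurs. Then $\sum_i|I_i|=a$ and $\sum_i|I_i'|=b$, and all these sets contain $0$.

If $\alpha,\beta$ have pairs $(n,i),(n',i)$, then $\beta\alpha\in\bar kJ$ has order exactly $n+n'$. The nonzero elements of $\bar kJ$ have $\dim J$ distinct orders. Thus $|I_i|+|I_i'|-1\le|I_i+I_i'|\le\dim J$. Sum over $i$.

(b) First let $D$ be a progression. A nonzero $k$-combination of columns has one of the $h$ degrees $h\tau,\dots,(2h-1)\tau$. Polynomial vectors with $k$-independent leading coefficient vectors are $K$-independent, so each degree contributes at most $\rho$ to $a$. Hence $a\le h\rho$, and likewise $b\le h\rho$.

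Now suppose that $D$ is not a progression. After replacing $t^{\gcd D}$ by $t$, we have $\gcd D=1$ and $W\ge d$. Let $x_1,\dots,x_{d-1}$ be indeterminates, and work over an algebraic closure $\Omega$ of $k(x_1,\dots,x_{d-1})$. Put
$$
\gamma(x)=(x^n)_{n\in D},\qquad \ell(t)=\det\big(\gamma(x_1),\dots,\gamma(x_{d-1}),\gamma(t)\big).
$$
All $d$ coefficients of $\ell$ are nonzero, being signed sums of distinct monomials. The elements of $\Omega L$ that vanish at every $x_i$ are the scalar multiples of $\ell$.

The roots $x_i$ of $\ell$ are simple. Otherwise they would all be multiple, by symmetry. Then $t\ell'$ would be a scalar multiple of $\ell$ without constant term, hence zero, and the characteristic would divide $\gcd D$. Since $W\ge d$, there is another root $y$, and $\gamma(y)=\sum_i c_i\gamma(x_i)$. At least two $c_i$ are nonzero, because $\gamma(y)=c\gamma(x_i)$ would force $c=1$ and $y=x_i$. Renumber so that the nonzero coefficients are $c_1,\dots,c_e$, with $2\le e\le d-1$.

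Let $s_i$ be the sum of the ranks of the two matrices obtained by placing $H(x_1),\dots,H(x_i)$ side by side and one above another. Then $s_1=2\rho$. The sequence $s_i$ is concave, by submodularity of rank and symmetry in the indeterminates. Factor $H(x_i)=B_iA_i$ through $\Omega^\rho$. Sylvester's rank inequality, applied to
$$
H(y)=(c_1B_1,\dots,c_eB_e)\begin{pmatrix}A_1\\ \vdots\\ A_e\end{pmatrix},
$$
gives $\rho\ge s_e-e\rho$. The concave sequence $s_i-(i+1)\rho$ is thus zero at $i=1$ and nonpositive at $i=e\ge2$. Therefore $s_{d-1}\le d\rho$.

It remains to show that $s_{d-1}=a+b$. If $\xi\in\Omega^a$ is killed by every $H(x_i)$, then $H\xi=\ell\eta$ for some $\eta\in\Omega^b$. For $\lambda\in\Omega L$, consider the linear map $(\xi,\eta)\mapsto H\xi-\lambda\eta$. By hypothesis it is injective for $\lambda=1$. So one of its maximal minors is a nonzero homogeneous polynomial over $k$ in the coefficients of $\lambda$. The $d-1$ ratios of the other coefficients of $\ell$ to its constant term are algebraically independent over $k$, since all $x_i$ are algebraic over the field they generate. Hence the map is injective for $\lambda=\ell$, and $\xi=0$. The same argument applies to the transpose of $H$.
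\end{proof}

Call $T\in M_S(L)$ \emph{admissible} if neither the $k[t]$-module generated by its columns nor the one generated by its rows contains a nonzero vector with all entries in $L_0$. Let $Z(\rho)$ be the number of admissible matrices of rank $\rho$. Choosing $\rho$ rows and $\rho$ columns freely gives a bound of about $q^{d\rho(2S-\rho)}$. We need the following improvement. Its proof is an encoding argument in the spirit of Kleitman and Winston \cite{KW}.

\begin{lem}\label{count}
There is $C_0=C_0(q,D)$ such that $Z(\rho)\le q^{\rho(dS+C_0\sqrt S)}$ for all $0\le\rho\le S$.
\end{lem}

\begin{proof}
Let $T$ be admissible of rank $\rho\ge1$, with column module $\M$ and row module $\M'$. They are paired by $\langle yT,Tx\rangle=yTx$. The pairing of the $i$-th row of $T$ with $\alpha\in\M$ is the $i$-th coordinate of $\alpha$, and symmetrically for columns.

A \emph{frame} is a triple $(J,\A,\B)$ of $k$-spaces such that $L\subset J\subset P$, the space $\A\subset\M$ contains the columns of $T$, the space $\B\subset\M'$ contains its rows, and $\langle\B,\A\rangle\subset J$. In particular $\A,\B\subset J^S$. The matrix of the pairing in $k$-bases of $\B$ and $\A$ has rank $\rho$. By admissibility, no nontrivial $k$-combination of its rows or columns has all entries in $L_0$. Put $e=\dim J-d$. Lemma \ref{kneser}(b) for $e=0$ and Lemma \ref{kneser}(a) for $e\ge1$ give
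\begin{equation}\label{frame}
\dim\A+\dim\B\le(d+2e)\rho.
\end{equation}

Suppose first that $\rho\le\sqrt S$. Use the frame formed by $L$ and the $k$-spans of the columns and rows. There are at most $S^{2\rho}$ positions for a nonsingular $\rho\times\rho$ submatrix. There are $q^{O(\rho^2)}$ choices for the projections of $\A$ and $\B$ to the corresponding coordinates, as these are subspaces of $L^\rho$. By \eqref{frame}, there are then at most $q^{d\rho S}$ choices for the corresponding $\rho$ rows and $\rho$ columns, which determine $T$. This gives the bound. From now on $\rho>\sqrt S$.

\emph{Step 1: a chain of frames.} Start with
$$
J=P,\qquad\A=\M\cap P^S,\qquad\B=\{\beta\in\M':\langle\beta,\A\rangle\subset P\}.
$$
Given a frame, define for subspaces $L\subset J'\subset J$
$$
\phi(J')=|\A\cap(J')^S|/|J'|^\rho,\qquad\psi(J')=|\B\cap(J')^S|/|J'|^\rho.
$$
If $\phi$ attains its maximum at some $J'\ne J$, pass to the frame
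$$
J',\qquad\A'=\A\cap(J')^S,\qquad\B'=\{\beta\in\B:\langle\beta,\A'\rangle\subset J'\}.
$$
Otherwise, if $\psi$ attains its maximum at some $J'\ne J$, make the symmetric step. After at most $W$ steps we reach a last frame, for which both maxima are attained at $J$.

\emph{Step 2: a change of bases.} Let $\pi$ be the projection to the first $\rho$ coordinates. We claim that, for at least $1/32$ of the pairs $G,G'\in\GL_S(k)$, the following hold after replacing $T$ by $GTG'$ and transporting the chain.
\begin{enumerate}
\item[(A)] $T[\rho]$ is nonsingular, and every row of $T$ is a combination of the first $\rho$ rows with coefficients in $K$ of degree at most $0$.
\item[(B)] $\M$ is generated by the first $\rho$ columns and $O(\sqrt S)$ further elements. The same holds for $\M'$ and the rows.
\item[(C)] At each step that uses $\phi$, the space $\pi\A'$ has index $O(1)$ in $\pi\A\cap(J')^\rho$. The symmetric statement holds at each step that uses $\psi$.
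\item[(D)] For the last frame, $|\pi\A\cap L^\rho|\cdot|\pi\B\cap L^\rho|=O(q^{d\rho})$.
\end{enumerate}
These conditions depend only on the first $\rho$ rows $Y$ of $G$ and the first $\rho$ columns $Y'$ of $G'$, and (A) forces $Y,Y'$ to have full rank. So it suffices to prove the probability bound when $Y,Y'$ have independent uniform entries.

The rows of $T$ generate a free module of rank $\rho$ over the local ring at $t=\infty$. By \eqref{span} and Nakayama's lemma, the rows of $YT$ generate it with probability at least $1/4$. Independently, $TY'$ has rank $\rho$ with probability at least $1/4$. Thus (A) has probability at least $1/16$.

For (B), let $Q$ be the quotient of $\M$ by the submodule generated by the columns of $TY'$. Under (A), $Q$ embeds in the cokernel of $YTY'$, so $\dim_kQ\le W\rho$. Its minimal number of generators is $\max_f\dim_{k[t]/f}Q/fQ$, where $f$ runs over the monic irreducible polynomials. For $\deg f>\sqrt S$ this dimension is at most $W\sqrt S$. There are at most $2q^{\sqrt S}$ other $f$. For each of them, \eqref{span} in $\M/f\M$ shows that the dimension exceeds $\lceil\sqrt S\rceil+10$ with probability at most $q^{-\sqrt S-10}$. Treating $\M'$ likewise, we lose probability at most $2^{-8}$.

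For (C) and (D), fix a frame and a subspace $L\subset J'\subset J$. If $J''$ is spanned by $J'$ and the coordinates of $\alpha\in\A$, then $Y\alpha\in(J')^\rho$ with probability $(|J'|/|J''|)^\rho$. Since $P$ has $O(1)$ subspaces,
$$
\EE\,|Y\A\cap(J')^\rho|\le|J'|^\rho\sum_{J'\subset J''\subset J}\phi(J'')=O(|J'|^\rho\max\phi).
$$
At a step that uses $\phi$, this is $O(|\A'|)$. For the last frame and $J'=L$, it is $O(|\A|q^{-e\rho})$. The same estimates hold for $\B$. By Markov's inequality and \eqref{frame}, conditions (C) and (D) hold with probability at least $0.99$ if their constants are large enough. The claim follows, since $1/16-2^{-8}-0.01>1/32$.

\emph{Step 3: counting.} It now suffices to count the admissible $T$ having a chain that satisfies (A)--(D). There are at most $q^{d\rho^2}$ choices for $T[\rho]$. The cokernel of $T[\rho]$ has at most $q^{W\rho}$ elements, so by (B) there are $q^{O(\rho\sqrt S)}$ choices for $\pi\M$ and $\pi\M'$.

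The map $\pi$ is injective on both modules, and
$$
\langle\beta,\alpha\rangle=\pi(\beta)\,T[\rho]^{-1}\pi(\alpha).
$$
By (A), $\pi(\M\cap P^S)=\pi\M\cap P^\rho$. The data chosen so far therefore determine the image of the first frame under $\pi$. By (C), each subsequent image is specified by the type of step, the space $J'$, and a subspace of bounded codimension in a known space of dimension $O(\rho)$. This gives $q^{O(\rho)}$ choices in all.

Finally, the projections of the remaining columns and rows lie in the two spaces in (D), and they determine $T$. There are at most $q^{(d\rho+O(1))(S-\rho)}$ choices for them. The total is $q^{d\rho S+O(\rho\sqrt S)}$, because $S<\rho\sqrt S$.
\end{proof}

We return to $X$. For the rest of the proof of Proposition \ref{bilinear}, set
\begin{equation}\label{size}
S=\Big\lfloor\frac{2N-(C_0+2W+2)\sqrt N}{d}\Big\rfloor,\qquad j=2N-dS=O(\sqrt N).
\end{equation}
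Let $u_i$ be the columns of $U$ and $v_i$ the rows of $V$. A vector $p\in k[t]^S$ is a \emph{relation} of $U$ if $\sum_ip_i(X)u_i=0$, and a relation of $V$ if $\sum_iv_ip_i(X)=0$. In each case the relations form a $k[t]$-module.

If $T$ has $S$ columns, entries in $P$ and rank $\rho$, then
\begin{equation}\label{relation}
\PP(\text{every row of $T$ is a relation of $U$})\le q^{-\rho(N-W\sqrt N)}.
\end{equation}
Indeed, the nonzero entries $f_1,\dots,f_\rho$ of the Smith form of $T$ have total degree at most $W\rho$. The hypothesis on $X$ gives $\dim\ker f_i(X)\le\sqrt N\deg f_i$. So the block matrix $T(X)$ has rank at least $\rho(N-W\sqrt N)$. The analogous bound holds for $V$.

Call $U$, or $V$, \emph{good} if it has no nonzero relation in $L_0^S$. By \eqref{size} and \eqref{relation}, each fails to be good with probability at most
\begin{equation}\label{good}
q^{dS/2-N+W\sqrt N}\le q^{-\sqrt N}.
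\end{equation}

\begin{lem}\label{collision}
The law $\nu$ of $\Phi_S$, conditioned on $U$ and $V$ being good, satisfies $q^{dS^2}\sum_F\nu(F)^2\le q^{O(N^{3/2})}$.
\end{lem}

\begin{proof}
Take an independent copy $(U',V')$, and put $\tilde X=X\oplus X$, $\tilde U=\binom{U}{U'}$ and $\tilde V=(V,-V')$. The two values of $\Phi_S$ agree exactly when
\begin{equation}\label{equal}
\tilde V\tilde X^n\tilde U=0\qquad(n\in D).
\end{equation}
Let $\Lambda\subset L^S$ be the space of common relations of $U$ and $U'$ with entries in $L$. The columns of the matrices $\tilde X^n\tilde U$ span a space of dimension $dS-\dim\Lambda$. So, given $\tilde U$, the event \eqref{equal} has probability $q^{-dS^2}|\Lambda|^S$.

Let $\mathcal H$ be the event, depending only on $\tilde U$, that $U$ is good and \eqref{equal} has a solution with $V$ good. By \eqref{good} it suffices to bound $\EE(|\Lambda|^S\mathbf 1_{\mathcal H})$. Now $|\Lambda|^S$ counts the $T\in M_S(L)$ with all rows in $\Lambda$. Suppose that a fixed family $\mathcal T$ contains at least a quarter of these whenever $\mathcal H$ holds. Since $2(N-W\sqrt N)\ge dS$, inequality \eqref{relation} gives
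\begin{equation}\label{family}
\EE(|\Lambda|^S\mathbf 1_{\mathcal H})\le4\sum_{T\in\mathcal T}q^{-dS\rank T}.
\end{equation}

\emph{Suppose that $D$ is a progression.} On $\mathcal H$, the $hS$ rows of the matrices $\tilde V\tilde X^{i\tau}$, $0\le i<h$, are independent. They annihilate $\tilde X^{l\tau}\tilde U$ for $0\le l\le h$. Hence the elements of $\Lambda$ of degree at most $h\tau$ form a space of dimension at least
$$
(h+1)S-(2N-hS)=S-j.
$$
As $U$ is good, taking the coefficient of $t^{h\tau}$ is injective on this space. Thus $\dim_KK\Lambda\ge S-j$. By \eqref{span}, we may take for $\mathcal T$ all matrices of rank at least $S-j$. The right side of \eqref{family} is then at most $4q^{dSj}$.

\emph{Suppose that $D$ is not a progression.} On $\mathcal H$ we have $\rank\tilde V=S$, so $dS-\dim\Lambda\le2N-S$, that is, $\dim\Lambda\ge S-j$. We may therefore take for $\mathcal T$ the matrices whose rows span a $k$-space of dimension at least $S-j$ and whose row module contains no nonzero constant vector.

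Let $T\in\mathcal T$ have rank $\rho$. The constant vectors in the $K$-span of its columns form a subspace of $k^S$, say of dimension $w$. There are at most $4q^{w(S-w)}$ such subspaces. For each, fix $G\in\GL_S(k)$ carrying it to $k^w\oplus0$, and write $GT=\binom{T_1}{T_2}$, where $T_1$ has $w$ rows. There are at most $q^{dSw}$ choices for $T_1$.

The matrix $T_2$ has rank $\rho-w$, and the $K$-span of its columns contains no nonzero constant vector. So $\binom{BT_2}{T_2}$ is admissible of rank $\rho-w$ for every $w\times(S-w)$ matrix $B$ over $k$. The rows of $T_2$ span a $k$-space of dimension at least $S-j-w$, so each $T_2$ yields at least $q^{w(S-j-w)}$ distinct admissible matrices. The number of $T\in\mathcal T$ of rank $\rho$ is thus at most
$$
\sum_{w=0}^\rho4q^{(dS+j)w}Z(\rho-w)\le q^{dS\rho+O(N^{3/2})},
$$
by Lemma \ref{count}. Insert this in \eqref{family}.
\end{proof}

A further truncation turns this weak bound into uniformity. The second half of the next proof is the leftover hash lemma \cite{ILL}, applied one block at a time as in \cite{Zuck}.

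\begin{lem}\label{hash}
Let $(F_n)\in M_S(k)^d$ have a law $\nu$ that is invariant under $(F_n)\mapsto(GF_nG')$ for all $G,G'\in\GL_S(k)$. Let $\Delta<S/2$ be a positive integer with $q^{dS^2}\sum_F\nu(F)^2\le q^{\Delta^2/2}$. Then
$$
\delta\big((F_n[S-2\Delta])_n\big)\le3Sq^{-\Delta/4}.
$$
\end{lem}

\begin{proof}
Put $s=S-2\Delta$. Let $z_i\in\Gamma=M_{d\times S}(k)$ consist of the $i$-th rows of the $F_n$. For $i\le s$, let $p_i$ be the conditional law of $z_i$ given $z_1,\dots,z_{i-1}$, and set
$$
B_i=\{z:p_i(z)>q^\Delta/|\Gamma|\},\qquad\eta_i=\PP(z_i\in B_i).
$$
Since $|B_i|\le q^{-\Delta}|\Gamma|$, the event that $z_i,\dots,z_{i+\Delta-1}$ all lie in $B_i$ has uniform measure at most $q^{-\Delta^2}$. By Cauchy--Schwarz, its $\nu$-measure is at most $q^{-\Delta^2/4}$.

For a lower bound, write $F=GF^0$ with $G$ Haar and $F^0$ independent of law $\nu$. Condition on $F^0$ and the first $i-1$ rows of $G$, and let $\theta$ be the conditional probability that $z_i\in B_i$. Reveal the next $\Delta$ rows of $G$ in turn. Each is uniform on the set of choices for row $i$ with a proportion at most $q^{-\Delta}$ removed. So each produces an element of $B_i$ with conditional probability at least $\theta-q^{-\Delta}$. By Jensen's inequality, the event has probability at least $(\eta_i-q^{-\Delta})_+^\Delta$. Hence $\eta_i\le2q^{-\Delta/4}$.

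Let $Q$ consist of the first $s$ columns of another independent Haar matrix. Then $(z_1Q,\dots,z_sQ)$ has the law of the truncated tuple. Let $p_i'$ be the restriction of $p_i$ to $\Gamma\setminus B_i$. Parseval's identity gives
$$
\sum_\chi|\widehat{p_i'}(\chi)|^2=|\Gamma|\sum_zp_i'(z)^2\le q^\Delta.
$$
A given nontrivial character $\chi$ factors through $z\mapsto zQ$ with probability at most $q^{s-S}=q^{-2\Delta}$. By Cauchy--Schwarz, the image of $p_i'$ is therefore at expected $\ell^1$ distance at most $q^{-\Delta/2}$ from the uniform measure of the same mass.

Consequently, the law of $z_iQ$ given $Q,z_1,\dots,z_{i-1}$ is at expected total variation distance at most $\eta_i+q^{-\Delta/2}$ from uniform. Sum over $i\le s$.
\end{proof}

The law in Lemma \ref{collision} has the required invariance, so Lemma \ref{hash} applies with $\Delta$ of order $N^{3/4}$. The tuple of $s\times s$ corners of $\Phi_S$ has the law of $\Phi_s$. Together with \eqref{good}, this proves Proposition \ref{bilinear} for $R=k$.

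\medskip
{\flushleft\it General case.}
To pass from $k$ to $R$, we use Lemma \ref{count} once more.

\begin{lem}\label{smooth}
Over $k$, with $S$ as in \eqref{size}, the differential of $\Phi_S$ at $(U,V)$ is surjective with probability $1-O(q^{-\sqrt N})$.
\end{lem}

\begin{proof}
A linear functional on $M_S(k)^d$ is given by a matrix $T\in M_S(L)$. Its composition with the differential is
$$
(\dot U,\dot V)\longmapsto\sum_{i,l}\big(\dot v_iT_{il}(X)u_l+v_iT_{il}(X)\dot u_l\big).
$$
This vanishes identically exactly when the rows of $T$ are relations of $U$ and its columns are relations of $V$. If $U,V$ are good, such a $T$ is admissible. By \eqref{relation}, Lemma \ref{count} and \eqref{size}, the probability that this happens for some nonzero admissible $T$ is at most
$$
\sum_{\rho\ge1}Z(\rho)q^{-2\rho(N-W\sqrt N)}\le\sum_{\rho\ge1}q^{-\rho\sqrt N}.
$$
Now use \eqref{good}.
\end{proof}

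\begin{proof}[Proof of Proposition \ref{bilinear}]
Let $\mathfrak m$ be the maximal ideal of $R$. Suppose that a polynomial map $\Psi:R^a\to R^b$ has surjective differential modulo $\mathfrak m$ at a point $\bar x\in k^a$. Choose $b$ variables giving an invertible Jacobian minor, and fix the others. For two lifts $x,x'$ of $\bar x$ with these fixed values, $\Psi(x)-\Psi(x')$ is the difference of the chosen variables multiplied by a matrix that is invertible modulo $\mathfrak m$. So $\Psi$ is injective on these lifts and, by cardinality, maps them onto the lifts of $\Psi(\bar x)$. Hence $\Psi$ carries a uniform lift of $\bar x$ to a uniform lift of $\Psi(\bar x)$.

It follows that $\delta(\Phi_s)$ over $R$ is at most its value over $k$ plus the probability that the differential over $k$ is not surjective. Surjectivity at size $S$ implies surjectivity at every size $s\le S$. The simple case and Lemma \ref{smooth} finish the proof.
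\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
From here on $S$ is again arbitrary, $D=E\cup\{0\}$ and $d=r+1$. We first work over a finite commutative local ring $R$ with residue field $k$, and obtain a constant depending only on $q$ and $E$. The reduction $\bar X$ of $X$ is Haar in $\GL_N(k)$.

(i) Let $f$ be irreducible of degree $e$, and let $0\ne v\in k^N$. If $f(A)v=0$, then $v,\dots,A^{e-1}v$ are independent and they determine $A^ev$. For uniform $A\in M_N(k)$, this has probability at most $q^{-N}$. Hence $\EE(|\ker f(\bar X)|-1)\le4$. If $\bar X$ has more than $\sqrt N$ nonconstant invariant factors, then $|\ker f(\bar X)|>q^{e\sqrt N}$ for some such $f$. By Markov's inequality, this has probability at most
$$
\sum_{e\ge1}\frac{4q^e}{q^{e\sqrt N}-1}=O(q^{-\sqrt N})\qquad(N\ge4).
$$

Fix $X$ outside this event. Apply Proposition \ref{bilinear} to $D$, after adding one more term if $D$ is a progression with an odd number of terms. This gives $\delta(\Phi_S)=O(q^{-\sqrt N})$ for $S\le\sigma N-CN^{3/4}$.

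Condition on the coordinate $F_0=VU$ of $\Phi_S=(F_n)$ being invertible, and form $(F_0^{-1}F_n)_{n\in E}$. The pair $(U,F_0^{-1}V)$ is uniform among the pairs $(U,V_1)$ with $V_1U=I$. The group $\GL_N(R)$ is transitive on these pairs, since $R^N=\operatorname{im}U\oplus\ker V_1$ and direct summands of $R^N$ are free. So the resulting tuple has the law of $((GX^nG^{-1})[S])_{n\in E}$, with $G$ Haar.

The same operation takes a uniform tuple to a uniform tuple. The conditioning event has uniform probability greater than $1/4$, so the distance grows by a factor of at most $8$. Averaging over $X$ proves (i).

(ii) Reduction modulo $\mathfrak m$ does not increase the distance, so assume that $R=k$. Put $x=S-\sigma N$. We may suppose that $x\ge1$. Let $\Sigma$ be the support of $(X^n[S])_{n\in E}$, and let $\varepsilon$ be its uniform measure. It suffices to show that $\varepsilon\le8\cdot2^{-x}$. The tuples $(G,(GF_n)_{n\in E})$, with $G\in\GL_S(k)$ and $(F_n)\in\Sigma$, form a set of uniform measure at least $\varepsilon/4$. Each has the form $(VX^nU)_{n\in D}$.

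In such a representation we may take $X$ to be block diagonal with companion blocks, which leaves at most $(2q)^N\le q^{2N}$ choices. If $\sigma=2/d$, this gives
$$
\varepsilon\le4q^{2N+2NS-dS^2}\le4q^{2N(1-x)}\le8\cdot2^{-x}.
$$

Otherwise $D=\{n_0+i\tau:0\le i\le2h-2\}$ and $\sigma=1/h$. The block Hankel matrix $H=(F_{n_0+(i+l)\tau})_{0\le i,l<h}$ has rank at most $N$ whenever $F_n=VX^nU$. For a uniform tuple $(F_n)_{n\in D}$ and a fixed $y\ne0$, the vector $Hy$ is uniform: each successive block applies a new matrix $F_n$ to the last nonzero block of $y$. Thus $\EE|\ker H|<2$, and Markov's inequality gives $\varepsilon\le8q^{N-hS}\le8\cdot2^{-x}$.

Finally, $\Z_m$ is the product of the local rings $\Z_{p^a}$ over the prime powers exactly dividing $m$. Both the Haar law and the uniform law factor accordingly. The distance over $\Z_m$ lies between the maximum and the sum of the distances over the factors, which proves the theorem.
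\end{proof}

\section{A generalization}

The constants above do not depend on the size of the local ring. This allows us to treat the compact rings considered in \cite{Qiu}, which include the $p$-adic integers and $\F_q[[t_1,\dots,t_n]]$.

\begin{thm}
Let $\mathscr A$ be a compact Hausdorff commutative local ring with identity, and let $X$ be a Haar random matrix in $\GL_N(\mathscr A)$. Then both parts of Theorem \ref{main} hold, with $C$ depending only on $E$ and on the cardinality of the residue field.
\end{thm}

\begin{proof}
A compact Hausdorff ring with identity is the inverse limit of its finite quotients by open ideals \cite[Proposition 5.1.2]{RZ}. For each proper open ideal $I$, the ring $\mathscr A/I$ is local with the same residue field as $\mathscr A$. In particular, this field is finite, the maximal ideal is open, and $\GL_N(\mathscr A)$ is compact. The map $\GL_N(\mathscr A)\to\GL_N(\mathscr A/I)$ is onto, so it preserves Haar measure.

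The two laws being compared are regular Borel measures on the profinite space $M_S(\mathscr A)^r$. Their total variation distance is thus a supremum over clopen sets, and equals the supremum of the distances modulo $I$. We proved (i) and (ii) for each $\mathscr A/I$, with a constant independent of $I$.
\end{proof}

\end{document}
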